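\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\mA}{\bm A}\newcommand{\mB}{\bm B}\newcommand{\mD}{\bm D}
\newcommand{\mG}{\bm G}\newcommand{\mI}{\bm I}\newcommand{\mN}{\bm N}
\newcommand{\mP}{\bm P}
\newcommand{\vd}{\bm d}\newcommand{\ve}{\bm e}\newcommand{\vw}{\bm w}
\newcommand{\vx}{\bm x}\newcommand{\vy}{\bm y}
\newcommand{\gG}{\mathcal G}\newcommand{\gH}{\mathcal H}
\newcommand{\gS}{\mathcal S}\newcommand{\gV}{\mathcal V}
\newcommand{\gO}{\mathcal O}
\newcommand{\vol}{\operatorname{vol}}\newcommand{\supp}{\operatorname{supp}}
\newcommand{\err}{\operatorname{err}}\newcommand{\intr}{\operatorname{int}}
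\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}

\title{The Exact Query Exponent of Local Graph Filter Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Personalized PageRank (PPR) vector can be approximated to degree-normalized error $\eps$ by reading $\gO(1/\eps)$ edges. PPR is one spectral filter $f(\mP)\ve_s$ of the random-walk matrix. Low-pass filters, band-pass filters and the iterates of accelerated methods are others. This work determines which filters can be computed locally, and at what cost. We give explicit convex lenses $K_\sigma\subset\mathbb C$ that grow from the segment $[-1,1]$ to the unit disc as $\sigma$ goes from $0$ to $1$. For every nonconstant filter $f$ that is analytic at $\pm1$, the optimal exponent of $1/\eps$ for deterministic algorithms is exactly $1/\sigma_f$, where $\sigma_f$ indexes the largest lens to which $f$ extends holomorphically. Randomization can at most halve the exponent. The optimal algorithm applies $f$ on the support of one approximate PPR vector, and a single support serves all filters at once. For arbitrary continuous filters, we show that polynomial query complexity is equivalent to holomorphic extension to some lens, with at most quadratic growth at its corners. Consequently, no algorithm follows the exact accelerated proximal iteration for PPR with $\mathrm{poly}(1/\alpha,1/\eps)$ queries, where $\alpha$ is the damping factor, although its limit is easy to compute.
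\end{abstract}

\section{Introduction}

We consider \textit{local} computation of the vector $f(\mP)\ve_s$. Here $\mP=\mA\mD^{-1}$ is the random-walk matrix of an undirected graph with adjacency matrix $\mA$ and degree matrix $\mD$, the node $s$ is the source, and the \textit{filter} $f:[-1,1]\to\mathbb R$ is continuous. The task is to find an $\eps$-approximation $\hat{\bm f}$, meaning
\begin{equation}
\|\mD^{-1}(\hat{\bm f}-f(\mP)\ve_s)\|_\infty\le\eps, \label{equ:goal}
\end{equation}
with a number of adjacency-list queries that does not depend on the size of the graph. PPR with damping factor $\alpha$ is the case
\begin{equation}
f(x)=\pi_\beta(x):=\frac{1-\beta}{1-\beta x},\qquad \beta=\frac{1-\alpha}{1+\alpha}. \label{equ:ppr}
\end{equation}

The APPR algorithm of Andersen, Chung and Lang \cite{acl} handles \eqref{equ:ppr} in time $\gO(1/(\alpha\eps))$. Huang et al.\ \cite{aesp} added momentum through their accelerated evolving set process (AESP) and obtained $\tilde\gO(R^2/(\sqrt\alpha\eps^2))$. The constant $R$ measures how much momentum inflates the $\ell_1$-norm of the residual. It was small in their experiments, and they left open whether it can be bounded or removed. The running time for PPR has since dropped to $\tilde\gO(1/(\sqrt\alpha\eps))$ \cite{cwy,zhou26} and, with idealized linear solves, to $\eps^{-1-o(1)}$ \cite{lxyz}. These algorithms avoid $R$ by constraining the iterates or by solving on safe active sets.

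The question behind $R$ is broader than PPR. With exact inner solves, the residual of a momentum method is itself a filter, whose Taylor coefficients are large and of both signs. Many standard low-pass and band-pass filters are worse, since their poles lie inside the unit disc and their Taylor series diverge. The local algorithms for general filters that we know of assume a convergent Taylor series \cite{agp,cheby}. Is locality a consequence of conserved random-walk mass, or does it survive cancellation? If it survives, what does it cost?

We answer both questions. Locality survives well beyond the Taylor regime, at a price set by the complex singularities of $f$. The relevant regions are the lenses
\begin{equation}
K_\sigma=\overline{\bigcup_{u\ge0}E_{u,\sigma}},\qquad
E_{u,\sigma}=\operatorname{conv}\Big\{\frac{\cosh(\sigma u+i\phi)}{\cosh u}:\phi\in\mathbb R\Big\},\qquad 0<\sigma\le1. \label{equ:lens}
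\end{equation}
Let $\sigma_f$ be the supremum of all $\sigma\in(0,1)$ such that $f$ extends holomorphically to a neighborhood of $K_\sigma$, with $\sigma_f=0$ if there is none. Our contributions are as follows.

\begin{itemize}[leftmargin=1.2em]
\item \textbf{The exact exponent.} Let $f$ be nonconstant and analytic at $\pm1$. A deterministic algorithm with $\gO(\eps^{-q})$ queries exists for every $q>1/\sigma_f$ and for no $q<1/\sigma_f$. The upper bound also holds for running time. The randomized exponent is at least $\max\{1/(2\sigma_f),2/(1+\sigma_f)\}$ (Theorem~\ref{thm:exponent}). All lower bounds use simple unweighted graphs.

\item \textbf{One set for all filters.} On any node set, the error of truncating $f$ is bounded by the $\sigma$-th power of the error of truncating PPR, up to a constant (Theorem~\ref{thm:transfer}). One call to APPR finds a set of volume $\gO(\nu)$ that gives error $\tilde\gO(\nu^{-\sigma})$ simultaneously for all $\sigma$ and all filters that are holomorphic and bounded by $1$ inside $K_\sigma$ (Theorem~\ref{thm:universal}).

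\item \textbf{A characterization of locality.} An arbitrary continuous filter has polynomial query complexity, deterministic or randomized, if and only if $(1-z^2)^2f(z)$ extends to a bounded holomorphic function inside some lens (Theorem~\ref{thm:dichotomy}). The bounds are uniform in $f$. They imply that the exact iteration underlying AESP cannot be followed locally at polynomial cost. For that iteration, we also show that $R$ can be $\exp(\Omega(1/\sqrt\alpha))$ (Theorem~\ref{thm:momentum}).\footnote{Related work, including the origins of the tools we use, is discussed in Appendix~\ref{sect:related}.}
\end{itemize}

\section{Preliminaries}

\textbf{Notations and definitions.} Input graphs $\gG$ are finite, simple and undirected, and have no isolated nodes. Only the component of $s$ matters. We write $\gV$ for the node set, $\vd=(d_v)$ for the degree vector, and $\vol(\gS)=\sum_{v\in\gS}d_v$. The matrix $\mN=\mD^{-1/2}\mA\mD^{-1/2}$ is symmetric with spectrum in $[-1,1]$, and $f(\mP):=\mD^{1/2}f(\mN)\mD^{-1/2}$. Thus
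\[
(f(\mP)\ve_s)_v/d_v=f(\mN)_{sv}/\sqrt{d_sd_v}.
\]
We set $\|f\|_K=\sup_K|f|$ and $\|f\|=\|f\|_{[-1,1]}$. For $\gS\subseteq\gV$, let $\mN_\gS$ and $\mP_\gS$ be the principal submatrices on $\gS$, which keep the original degrees. Functions of these submatrices are padded with zeros outside $\gS$. The \textit{truncation error} of a possibly complex function $g$ at $v$ is
\[
\err_\gS(g,v)=|g(\mN)_{sv}-g(\mN_\gS)_{sv}|/\sqrt{d_sd_v}.
\]

\subsection{Query model and lenses}

A local algorithm starts with the label of $s$. A query returns the degree or the $i$-th neighbor of a node that the algorithm has seen, and the output is supported on seen nodes. Labels and list orders are arbitrary.

Let $Q_f(\eps)$ be the least worst-case number of queries with which a deterministic algorithm achieves \eqref{equ:goal} for all graphs and sources. Define $Q^{\rm r}_f(\eps)$ in the same way for randomized algorithms with success probability $2/3$. Both vanish for $\eps\ge\|f\|$. The \textit{exponents} of $f$ are
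\[
q(f)=\inf\{q>0:Q_f(\eps)=\gO(\eps^{-q})\},\qquad
q_{\rm r}(f)=\inf\{q>0:Q^{\rm r}_f(\eps)=\gO(\eps^{-q})\},
\]
with $\inf\emptyset=\infty$.

The set $E_{u,\sigma}$ in \eqref{equ:lens} is a filled ellipse. Its foci are $\pm1/\cosh u$, and its semi-axes are $\cosh(\sigma u)/\cosh u$ and $\sinh(\sigma u)/\cosh u$. The lens $K_1$ is the closed unit disc.\footnote{All proofs are given in Appendix~\ref{sect:proofs}.}

\begin{lemma}[Properties of $K_\sigma$]\label{lem:lens}
The set $K_\sigma$ is convex and contains $[-1,1]$ and the disc $|z|\le\sigma/2$. Write $K_\sigma=\{x+iy:|x|\le1,\ |y|\le k_\sigma(x)\}$. For $0<\sigma<\tau\le1$,
\[
k_\sigma(x)\le\frac{\sigma}{\sqrt{1-\sigma^2}}(1-|x|),\qquad k_\sigma(x)\le\frac\sigma\tau k_\tau(x),
\]
and the corners of $K_\sigma$ at $\pm1$ have half-angle exactly $\arcsin\sigma$.
\end{lemma}

\subsection{Approximate PageRank supports}

\begin{lemma}[Properties of APPR]\label{lem:appr}
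\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \cite{acl} Given $\beta\in[1/3,1)$ and $\nu\ge1$, APPR with threshold $1/\nu$ finds $\vx\ge0$ such that $0\le\ve_s-(\mI-\beta\mP)\vx\le\vd/\nu$ and $\vol(\supp\vx)\le4\nu$. It is deterministic, takes time $\gO(\nu/(1-\beta))$, and makes $\gO(\nu)$ distinct queries.
\item Let $\beta\in(0,1)$ and $\delta>0$. If $\vx\ge0$ is supported in $\gS$ and $\ve_s-(\mI-\beta\mP)\vx\le\delta\vd$, then $\err_\gS(\pi_\beta,v)\le\delta$ for every $v$.
\end{enumerate}
\end{lemma}

\section{Local Computation of Graph Filters}

We begin with the upper bound, which compares every filter with PPR. We then build the hard instances, combine the two sides, and return to acceleration.

\subsection{PageRank controls every filter}

The upper bound rests on one inequality. Outside the lens, each entry of the complex resolvent is controlled by a power of the corresponding entry of the positive resolvent.

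\begin{lemma}[Resolvent comparison]\label{lem:resolvent}
Let $\mB$ be symmetric and entrywise nonnegative with $\|\mB\|_2<1$, and let $\mG=(\mI-\mB)^{-1}$. For $\sigma\in(0,1)$, $z\notin\intr K_\sigma$, and all indices $s,v$,
\[
|(z\mI-\mB)^{-1}_{sv}|\le\frac2\sigma\,G_{sv}^{\sigma}\,(G_{ss}G_{vv})^{(1-\sigma)/2}.
\]
\end{lemma}

A truncation error is itself a resolvent entry of a larger nonnegative matrix, obtained by duplicating $\gS$. Cauchy's formula then gives the following.

\begin{theorem}[Transfer of truncation errors]\label{thm:transfer}
Let $\sigma,\beta\in(0,1)$, $\gS\subseteq\gV$ and $v\in\gV$. For $z\notin\intr K_\sigma$,
\begin{equation}
\err_\gS\Big(x\mapsto\frac1{z-\beta x},v\Big)\le\frac{4}{\sigma(1-\beta)}\err_\gS(\pi_\beta,v)^\sigma. \label{equ:transfer-res}
\end{equation}
If $f$ is holomorphic near $K_\sigma/\beta$, then
\begin{equation}
\err_\gS(f,v)\le\frac{4\|f\|_{K_\sigma/\beta}}{\sigma(1-\beta)}\err_\gS(\pi_\beta,v)^\sigma. \label{equ:transfer}
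\end{equation}
\end{theorem}

Algorithm~\ref{alg:filter} therefore explores the graph without looking at $f$. All signed computation takes place afterwards on a fixed set, where the $\ell_1$-norm of the iterates has no effect on the cost.

\begin{algorithm}[H]
\caption{\textsc{LocFilter}$(f,\beta,\nu,s)$}\label{alg:filter}
\begin{algorithmic}[1]
\STATE Run APPR with parameters $\beta$ and $\nu$ as in Lemma~\ref{lem:appr}(a), obtaining $\vx$
\STATE $\gS\gets\supp(\vx)$
\STATE \textbf{Return} $\hat{\bm f}=\mD^{1/2}f(\mN_\gS)\mD^{-1/2}\ve_s$
\end{algorithmic}
\end{algorithm}

For a fixed filter, a constant $\beta$ suffices. Taking $\beta$ closer to $1$ makes the set work for all filters, however sharply they vary near $\pm1$.

\begin{theorem}[A universal support]\label{thm:universal}
Let $\nu\ge2$, and let $\gS$ be the set found by \textsc{LocFilter} with $\beta=1-\nu^{-2}$, using $\gO(\nu)$ queries. For every $\tau\in(0,1]$ and every filter $f$ that extends from $(-1,1)$ to a bounded holomorphic function on $\intr K_\tau$,
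\[
\max_v\err_\gS(f,v)\le C_\tau\,\|f\|_{\intr K_\tau}\,\nu^{-\tau}\log^{5/2}\nu,
\]
where $C_\tau$ depends only on $\tau$.
\end{theorem}

\subsection{Local algorithms force analyticity}\label{sect:hard}

An algorithm outputs zero on nodes that it cannot find, so the true entries there must be small. We arrange for those entries to control the coefficients of $f$ in an orthogonal expansion. Their decay then yields a holomorphic extension. Graphs whose layers grow at rate $e^{2u}$ give the ellipse $E_{u,\sigma}$. To fill the lens we need a dense set of growth rates, which regular trees do not provide.

Let $U=\{(\log b)/(2\ell):b\ge2,\ \ell\ge1\text{ integers}\}$, a dense subset of $(0,\infty)$. Fix $u=(\log b)/(2\ell)\in U$ and $\delta>0$. Make the following choices in order.
\begin{itemize}[leftmargin=1.2em]
\item An $\ell$-periodic sequence of positive rationals $r_j$ with $|r_j-e^{2u}|<\delta$ and $r_1\cdots r_\ell=b$.
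\item An integer $\Delta\ge3$ such that all $a_j=\Delta/(1+r_j)$ and $c_j=\Delta-a_j$ are integers.
\item Positive multiples $n_1,n_2,\dots$ of $\Delta!$ with $n_jc_j=n_{j+1}a_{j+1}$.
\end{itemize}
The last choice is possible because the recurrence gives $n_{j+\ell}=bn_j$. In particular, $n_j=\Theta(e^{2uj})$.

\begin{definition}[Brooms and spindles]
The graph $\gH_h$ has layers $W_0=\{s\},W_1,\dots,W_h$ with $|W_j|=n_j$ for $j\ge1$. The source is joined to all of $W_1$. For $1\le j<h$, split $W_j$ into $a_{j+1}$ equal classes and $W_{j+1}$ into $c_j$ equal classes. All these classes have the same size. Join each class of $W_j$ to each class of $W_{j+1}$ by a perfect matching.
\begin{itemize}[leftmargin=1.2em]
\item A \textit{broom} is $\gH_h$ with an infinite path attached to every node of $W_h$. Set $L=h+1$.
\item A \textit{spindle} is $\gH_h$ followed by a second such graph in reverse order, with layers $W_{h+1},\dots,W_{2h+1}$. Split each of $W_h$ and $W_{h+1}$ into $c_h$ equal classes, and join every opposite pair of classes by a perfect matching of \textit{middle edges}. Attach an infinite path to the single node of $W_{2h+1}$. Set $L=2h+2$.
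\end{itemize}
The attached paths form the layers $W_j$ with $j\ge L$, called the \textit{tail}.
\end{definition}

These graphs are simple, and their degrees are at most a constant $\bar\Delta$ independent of $h$. In a spindle, all nodes of $W_2,\dots,W_{2h-1}$ have degree $\Delta$. Tails are cut to a finite length whenever the graphs are given to an algorithm. For the infinite graphs, put
\[
\bm\chi_j=\bm1_{W_j}/\sqrt{|W_j|},\qquad Y_j(f)=\langle\bm\chi_j,f(\mN)\ve_s\rangle,\qquad Y_h^*(f)=\sup_{j\ge L}|Y_j(f)|.
\]
These numbers do not depend on the matchings (see Appendix~\ref{sect:layer}).

\begin{lemma}[Algorithms force small tails]\label{lem:small}
Fix the sequences above. There are $c,C,h_0>0$ such that the following holds for $h\ge h_0$. Suppose that an algorithm achieves \eqref{equ:goal} for $f$ with at most $Q$ queries on all graphs with degrees at most $\bar\Delta$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
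\item If it is randomized and $Q\le cn_h$, then $Y^*_h(f)\le C\eps\sqrt{n_h}$ on brooms.
\item If it is randomized and $Q\le c\sqrt{n_h/h}$, then $Y^*_h(f)\le C\eps$ on spindles.
\item If it is deterministic and $0<\sigma<\sigma_f$, then $Y^*_h(f)\le C\eps+C'(Q/n_h^2)^\sigma$ on spindles, where $C'$ is independent of $h$, $Q$ and $\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Small tails force analyticity]\label{lem:tail}
Let $u\in U$, $\rho=1/\cosh u$ and $0<\sigma<\tau$, and let $\delta$ be small enough in terms of $u,\sigma,\tau$. Consider either brooms or spindles. Suppose that $\|f\|\le\Lambda$ and $Y_h^*(f)\le\Lambda e^{-\tau uL}$ for all $h\ge h_0$. Then $f|_{[-\rho,\rho]}$ extends to a holomorphic function on $\intr E_{u,\sigma}$ that is bounded by $C\Lambda$, where $C$ is independent of $f$ and $\Lambda$.
\end{lemma}

\subsection{Query complexity analysis}

The two sides meet at the same lens.

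\begin{theorem}[The exponent of a filter]\label{thm:exponent}
Let $f$ be a nonconstant filter that is analytic at $1$ and at $-1$. Then, with $1/0=\infty$,
\[
q(f)=\frac1{\sigma_f},\qquad
\max\Big\{\frac1{2\sigma_f},\frac2{1+\sigma_f}\Big\}\le q_{\rm r}(f)\le\frac1{\sigma_f}.
\]
For every $\sigma\in(0,\sigma_f)$, \textsc{LocFilter} achieves \eqref{equ:goal} with $\gO(\eps^{-1/\sigma})$ queries. Given the Chebyshev coefficients of $f$, it uses $\gO(\eps^{-1/\sigma}\log(1/\eps))$ arithmetic operations. The implied constants depend only on $f$ and $\sigma$.
\end{theorem}

The next theorem makes no assumption at the endpoints. Its constants are independent of $f$, so it also applies to families of filters that depend on a parameter such as $\alpha$.

\begin{theorem}[Characterization of local filters]\label{thm:dichotomy}
Let $f$ be any filter with $\|f\|\le1$, and let $\Lambda\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
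\item Suppose that $q\ge1$ and $Q^{\rm r}_f(\eps)\le(\Lambda/\eps)^q$ for all $\eps\in(0,1)$. Then $f$ extends holomorphically from $(-1,1)$ to $\intr K_\sigma$, and $|f(z)|\le C\Lambda|1-z^2|^{-2}$ there. The constants $\sigma,C>0$ depend only on $q$.
\item Suppose that $f$ has such an extension to $\intr K_\sigma$ with $|f(z)|\le\Lambda|1-z^2|^{-2}$. Then $Q_f(\eps)\le C(\Lambda/\eps)^q$ for all $\eps\in(0,1)$. The constants $q,C$ depend only on $\sigma$.
\end{enumerate}
\end{theorem}

\subsection{Discussions and related problems}

\textbf{Momentum and the constant $R$.} For $\alpha<1/2$, AESP minimizes
\[
F(\vx)=\tfrac12\vx^\top\big(\tfrac{1+\alpha}2\mI-\tfrac{1-\alpha}2\mN\big)\vx-\alpha\vx^\top\mD^{-1/2}\ve_s
\]
by an inexact version of the following iteration, started from $\vx^{(0)}=\vy^{(0)}=\bm0$:
\begin{equation}
\vx^{(t)}=\operatorname*{arg\,min}_{\vx}\Big\{F(\vx)+\tfrac{1-2\alpha}2\|\vx-\vy^{(t-1)}\|_2^2\Big\},\qquad
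\vy^{(t)}=\vx^{(t)}+\mu(\vx^{(t)}-\vx^{(t-1)}). \label{equ:aesp}
\end{equation}
Here $\mu=(\sqrt{1-\alpha}-\sqrt\alpha)/(\sqrt{1-\alpha}+\sqrt\alpha)$. With the initialization recommended in \cite{aesp}, the constant $R$ is the maximum over the run of $R_t=\|\mD^{1/2}\nabla F(\vy^{(t-1)})\|_1/\alpha$. The exact iterates are filters: $\mD^{1/2}\vx^{(t)}=f_{\alpha,t}(\mP)\ve_s$ for a rational function $f_{\alpha,t}$.

\begin{theorem}[Exact momentum is not local]\label{thm:momentum}
For every $q\ge1$ there are $c,\alpha_0,t_0>0$ such that, for $\alpha\le\alpha_0$ and $t\ge t_0$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item if $\Lambda\ge1$ and $Q^{\rm r}_{f_{\alpha,t}}(\eps)\le(\Lambda/\eps)^q$ for all $\eps\in(0,1)$, then $\Lambda\ge\alpha e^{ct}$;
\item on some finite tree of maximum degree $3$, the iteration \eqref{equ:aesp} has $R_t\ge e^{ct}$.
\end{enumerate}
\end{theorem}

Taking $t=\lceil1/\sqrt\alpha\rceil$ shows that no algorithm computes this iterate with $\mathrm{poly}(1/\alpha,1/\eps)$ queries. A local accelerated method must therefore depart from the exact trajectory. The theorem concerns exact inner solves. It does not determine $R$ under the particular tolerance schedule of \cite{aesp}, but it excludes a polynomial bound on $R$ that holds for all sufficiently accurate inner solvers.

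\textbf{Algorithms that never err.} The proof of Lemma~\ref{lem:small}(c) uses a single short run and the correctness of its output on every graph consistent with that run. Hence $1/\sigma_f$ is also the exact exponent for zero-error randomized algorithms with expected cost. This includes every method that stops on a valid residual certificate.

\section{Examples}

\textbf{Filters as cheap as PPR.} Under the hypothesis of Theorem~\ref{thm:exponent}, the exponent is $1$, with or without randomness, exactly when $f$ extends holomorphically to the open unit disc. This covers PPR and the heat kernel.

\textbf{Low-pass filters.} The Butterworth-type filter $f(x)=1/(1+((1-x)/\lambda)^k)$, with $k\ge3$ and cutoff $\lambda>0$, has poles at $1-\lambda e^{i\pi(2j+1)/k}$. By the corner angle in Lemma~\ref{lem:lens}, $q(f)\le1/\sin(\pi/k)$, with equality in the limit $\lambda\to0$. The limiting exponent is $\sqrt2$ for $k=4$ and $2$ for $k=6$. For $\tau<\sin(\pi/k)$, the norm $\|f\|_{K_\tau}$ is bounded independently of $\lambda$. Theorem~\ref{thm:universal} then gives $\tilde\gO(\eps^{-1/\tau})$ queries with no dependence on the cutoff.

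\textbf{Band-pass filters.} For $f(x)=\lambda^2/(x^2+\lambda^2)$ with $0<\lambda<1$, the value $\sigma_f$ solves $\max_u\sinh(\sigma u)/\cosh u=\lambda$. As $\lambda\to0$, this gives $q(f)\sim c_0/\lambda$, where $c_0=\max_u u/\cosh u\approx0.663$. Narrowing a band in the middle of the spectrum thus drives the exponent to infinity.

\textbf{Non-analytic filters.} The filter $|x|$, splines with a knot in $(-1,1)$, and nonzero smooth bumps supported inside $(-1,1)$ admit no $\mathrm{poly}(1/\eps)$-query algorithm, even a randomized one.

\section{Conclusions and Discussions}

The cost of computing a graph filter locally is governed by the largest lens on which it is holomorphic. The support of an approximate PPR vector attains the optimal deterministic exponent for every filter that is analytic at the endpoints. The same analysis shows that the growth of the residual under exact momentum reflects an obstacle for all local algorithms.

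Three questions remain open. The bounded-error exponent is determined here only within a factor of two when $0<\sigma_f<1$. For filters that are singular at $\pm1$, we characterize polynomial complexity but do not give the exact exponent in general. Finally, Theorem~\ref{thm:universal} bounds queries, and we have not matched its uniform bound in running time.

\appendix

\section{Missing Proofs}\label{sect:proofs}

\subsection{Proofs of Lemmas \ref{lem:lens} and \ref{lem:appr}}

\begin{proof}[Proof of Lemma \ref{lem:lens}]
We have $E_{0,\sigma}=[-1,1]$, and the minor semi-axis of $E_{1,\sigma}$ is $\sinh\sigma/\cosh1\ge\sigma/2$. Now let $\sigma<1$. The ellipses shrink to $0$ as $u\to\infty$, so their union is already closed. The squared support function of $E_{u,\sigma}$ in direction $e^{i\psi}$ is
\begin{equation}
\frac{\sinh^2(\sigma u)+\cos^2\psi}{1+\sinh^2u}. \label{equ:support}
\end{equation}
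The derivative of $\sinh^2(\sigma u)$ with respect to $\sinh^2u$ is $\sigma\sinh(2\sigma u)/\sinh(2u)$, which is strictly decreasing. So \eqref{equ:support} is a strictly concave function of $\sinh^2u$ divided by a positive affine one, and it has a unique maximizer $u$. Every supporting line of $\operatorname{conv}K_\sigma$ therefore meets $\operatorname{conv}K_\sigma$ inside a single ellipse. Hence $K_\sigma$ contains the boundary of its convex hull. As $K_\sigma$ is star-shaped about $0$, it is convex.

When $|\cos\psi|=\sigma$, the inequality $\sinh(\sigma u)\le\sigma\sinh u$ shows that \eqref{equ:support} is at most $\sigma^2$. Thus $\sigma|x|+\sqrt{1-\sigma^2}|y|\le\sigma$ on $K_\sigma$, which is the first bound. With $\kappa=\sqrt{1-\sigma^2}$, the points
\[
\cosh(\sigma u+i\kappa u)/\cosh u=1-u^2\kappa(\kappa-i\sigma)+\gO(u^4)
\]
show that the half-angle is exactly $\arcsin\sigma$. Finally, $\sinh(\tau u)\ge(\tau/\sigma)\sinh(\sigma u)$. Stretching $E_{u,\sigma}$ vertically by $\tau/\sigma$ thus keeps it inside $E_{u,\tau}$, which gives the second bound.
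\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:appr}]
Part (a) is the guarantee of \cite{acl}, where the PPR estimate is $(1-\beta)\vx$ and $\alpha\le1/2$. For the volume, each pushed node $v$ retains residual at least $(1-\alpha)d_v/(2\nu)\ge d_v/(4\nu)$, and the total residual is at most $1$. The algorithm reads only $d_s$, the lists of pushed nodes, and the degrees of their neighbors.

For (b), let $\vw=(\mI-\beta\mP)^{-1}(\ve_s-\delta\vd)$. The inverse is nonnegative, so $\vw\le\vx$, and $\vw\le0$ outside $\gS$. It follows that $(\mI-\beta\mP_\gS)\vw_\gS\le(\ve_s)_\gS$. Hence $(1-\beta)\vw\le\pi_\beta(\mP_\gS)\ve_s$ at every node. Since $\mP\vd=\vd$, we obtain
\[
\pi_\beta(\mP)\ve_s-\delta\vd=(1-\beta)\vw\le\pi_\beta(\mP_\gS)\ve_s\le\pi_\beta(\mP)\ve_s,
\]
where the last step compares Neumann series.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:resolvent} and Theorem \ref{thm:transfer}}

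\begin{proof}[Proof of Lemma \ref{lem:resolvent}]
The spectrum of $\mB$ lies in $(-1,1)\subset\intr K_\sigma$. Both sides are therefore continuous in $\mB$, and we may assume that all entries of $\mB$ are positive. Let $\bm g=\mG\ve_s$ and $\bm g'=\mG\ve_v$. These vectors are positive and satisfy $\mB\bm g=\bm g-\ve_s$ and $\mB\bm g'=\bm g'-\ve_v$. Define
\[
\theta_j=\tfrac12\log(g'_j/g_j),\qquad B'_{jk}=e^{\sigma(\theta_j-\theta_k)}B_{jk},\qquad
\kappa_{jk}=\tfrac12\big(g_k/g_j+g'_k/g'_j\big).
\]
The matrix $\mB'$ is diagonally similar to $\mB$. Expanding the product gives $\kappa_{jk}\kappa_{kj}=\cosh^2(\theta_j-\theta_k)$.

By convexity of $K_\sigma$, there is an angle $\psi$ with
\[
\Re(e^{-i\psi}z)\ge H:=\max_{\zeta\in K_\sigma}\Re(e^{-i\psi}\zeta)\ge\sigma/2.
\]
Let $\vx$ be a complex vector with $x_j=|x_j|e^{i\phi_j}$. Averaging the terms $(j,k)$ and $(k,j)$ gives
\[
\vx^*\mB'\vx=\sum_{j,k}B_{jk}|x_j||x_k|\cosh\big(\sigma(\theta_j-\theta_k)+i(\phi_k-\phi_j)\big).
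\]
By \eqref{equ:lens}, the last factor belongs to $\cosh(\theta_j-\theta_k)K_\sigma$. Using the AM--GM inequality,
\begin{align*}
\Re(e^{-i\psi}\vx^*\mB'\vx)
&\le H\sum_{j,k}B_{jk}|x_j||x_k|\sqrt{\kappa_{jk}\kappa_{kj}}
\le H\sum_j|x_j|^2\sum_kB_{jk}\kappa_{jk}\\
&=H\Big(\|\vx\|_2^2-\frac{|x_s|^2}{2G_{ss}}-\frac{|x_v|^2}{2G_{vv}}\Big).
\end{align*}
Now take $\vx=(z\mI-\mB')^{-1}\ve_s$, so that $\vx^*(z\mI-\mB')\vx=\bar x_s$. Then
\[
|x_s|\ge H\Big(\frac{|x_s|^2}{2G_{ss}}+\frac{|x_v|^2}{2G_{vv}}\Big)\ge\frac{H|x_s||x_v|}{\sqrt{G_{ss}G_{vv}}}.
\]
This gives $|x_v|\le\sqrt{G_{ss}G_{vv}}/H$. (If $x_s=0$, the first inequality forces $x_v=0$.) To finish, note that $x_v=e^{\sigma(\theta_v-\theta_s)}(z\mI-\mB)^{-1}_{sv}$ and $e^{\theta_v-\theta_s}=\sqrt{G_{ss}G_{vv}}/G_{sv}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Write $\beta\mN$ in blocks indexed by $\gS$ and its complement, and duplicate $\gS$:
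\[
\beta\mN=\begin{pmatrix}\bm X&\bm C\\ \bm C^\top&\bm Z\end{pmatrix},\qquad
\mB=\begin{pmatrix}\bm X&\bm C/\sqrt2&0\\ \bm C^\top/\sqrt2&\bm Z&\bm C^\top/\sqrt2\\0&\bm C/\sqrt2&\bm X\end{pmatrix}.
\]
For $j\in\gS$, let $j'$ be its copy in the third block. For $j\notin\gS$, let $j'=j$. On the orthonormal vectors $(\ve_j+\ve_{j'})/\sqrt2$ for $j\in\gS$, together with $\ve_j$ for $j\notin\gS$, the matrix $\mB$ acts as $\beta\mN$. On the vectors $(\ve_j-\ve_{j'})/\sqrt2$ it acts as $\beta\mN_\gS$. Hence $\|\mB\|_2\le\beta$, and
\[
(z\mI-\beta\mN)^{-1}_{sv}-(z\mI-\beta\mN_\gS)^{-1}_{sv}=c\,(z\mI-\mB)^{-1}_{sv'}.
\]
Here $c$ is $2$, $\sqrt2$ or $1$ according as both, one or neither of $s,v$ lie in $\gS$.

Let $\mG=(\mI-\mB)^{-1}$. The identity at $z=1$ gives $G_{sv'}\le\sqrt{d_sd_v}\err_\gS(\pi_\beta,v)/(1-\beta)$. The diagonal entries of $\mG$ are at most $1/(1-\beta)$. Lemma~\ref{lem:resolvent} and $d_sd_v\ge1$ now give \eqref{equ:transfer-res}. For \eqref{equ:transfer}, use
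\[
f(x)=\frac1{2\pi i}\oint_{\partial K_\sigma}\frac{f(z/\beta)}{z-\beta x}\,dz\qquad(|x|\le1).
\]
The contour is a convex curve in the unit disc, so its length is at most $2\pi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:universal}}

We need the known fact that little spectral mass lies near $\pm1$ (see \cite{log}), in the following form.

\begin{lemma}\label{lem:edge}
Let $\gG$ be connected, $\gS\subseteq\gV$ and $\lambda\in(0,1)$. For every filter $g$,
\[
\frac{|g(\mN_\gS)_{sv}|}{\sqrt{d_sd_v}}\le\|g\|_{[-1+\lambda,1-\lambda]}+8\|g\|\max\Big\{\sqrt\lambda,\frac1{\vol(\gV)}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\bm\Pi$ be the spectral projector of $\mN_\gS$ for $(1-\lambda,1]$ or for $[-1,-1+\lambda)$. Take a unit vector $\vw$ in its range, and set $\bm\xi=\mD^{-1/2}|\vw|$. Then $\sum_jd_j\xi_j^2=1$ and
\[
\bm\xi^\top(\mD-\mA)\bm\xi=1-|\vw|^\top\mN|\vw|\le1-|\vw^\top\mN_\gS\vw|\le\lambda.
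\]
Fix a node $j$ with $a=\xi_j>0$. The set $\{\xi>a/2\}$ has volume at most $4/a^2$. If it is all of $\gV$, then $a^2\le4/\vol(\gV)$. Otherwise, a path from $j$ leaves this set within $4/a^2$ steps, and Cauchy--Schwarz along the path gives $\lambda\ge a^4/16$.

Maximizing over $\vw$ gives $\Pi_{jj}\le4d_j\max\{\sqrt\lambda,1/\vol(\gV)\}$. Each of the two projectors contributes at most $\|g\|\sqrt{\Pi_{ss}\Pi_{vv}}$ to $|g(\mN_\gS)_{sv}|$. The rest of the spectrum contributes at most $\|g\|_{[-1+\lambda,1-\lambda]}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Assume that $\gG$ is connected and that $\gS\ne\gV$, since otherwise we may pass to the component of $s$ or there is no error. Normalize so that $\|f\|_{\intr K_\tau}=1$. The error is always at most $2$, so we may assume that $\nu$ is large in terms of $\tau$.

\emph{Step 1: $\gS$ works for every damping factor.} Let $\vx$ be the output of APPR and $\bm\xi=\mD^{-1}\vx$. The residual is nonnegative, so $(\mD-\mA)\bm\xi\le\ve_s$. Hence $\bm\xi^\top(\mD-\mA)\bm\xi\le\|\bm\xi\|_\infty$. A path of at most $|\gS|$ edges leads from a maximum of $\bm\xi$ to a zero of $\bm\xi$, so $\|\bm\xi\|_\infty^2\le|\gS|\,\bm\xi^\top(\mD-\mA)\bm\xi$. Thus $\|\bm\xi\|_\infty\le4\nu$ and $\mP\vx\le4\nu\vd$. For every $\beta'\in(0,1]$,
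\[
\ve_s-(\mI-\beta'\mP)\vx\le\vd/\nu+\nu^{-2}\mP\vx\le5\vd/\nu.
\]
Summing the coordinates at $\beta'=1$ gives $\vol(\gV)\ge\nu/5$. Lemma~\ref{lem:appr}(b) gives $\err_\gS(\pi_{\beta'},v)\le5/\nu$ for all $\beta'<1$.

\emph{Step 2: dilation.} Let $\theta=1-\nu^{-3}$ and $\tilde f(x)=f(\theta^2x)$. By convexity, $K_\tau$ contains the disc of radius $\tau(1-|x|)/2$ about each $x\in(-1,1)$. Cauchy's estimate gives $|f'(x)|\le2/(\tau(1-|x|))$. Therefore $|f-\tilde f|\le4/(\tau\nu)$ for $|x|\le1-\nu^{-2}$. Apply Lemma~\ref{lem:edge} with $\lambda=\nu^{-2}$, once to $\gS$ and once to $\gV$. This gives $\err_\gS(f-\tilde f,v)=\gO(1/(\tau\nu))$.

\emph{Step 3: a damping factor for each point of the contour.} We have
\[
\tilde f(x)=\frac1{2\pi i}\oint_{\partial K_\tau}\frac{f(\theta z)}{z-\theta x}\,dz.
\]
Put $\sigma=\tau-1/\log\nu\ge\tau/2$ and $\kappa=(\tau-\sigma)^{3/2}/2$. For $z\in\partial K_\tau$, let $y=|\Im z|=k_\tau(\Re z)$ and $b=1-\kappa y$. By Lemma~\ref{lem:lens} and concavity, $k_\sigma$ is Lipschitz with constant $(1-\sigma^2)^{-1/2}\le(\tau-\sigma)^{-1/2}$. Hence
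\[
k_\sigma(b\Re z)\le\frac\sigma\tau y+\frac{\kappa y}{\sqrt{\tau-\sigma}}\le\Big(1-\frac{\tau-\sigma}2\Big)y\le by,
\]
so $bz\notin\intr K_\sigma$. Write $1/(z-\theta x)=b/(bz-b\theta x)$, and apply \eqref{equ:transfer-res} at the point $bz$ with parameter $b\theta$. Since $1-b\theta\ge\kappa\max\{y,\nu^{-3}\}$, Step 1 gives
\[
\err_\gS(\tilde f,v)\le\frac{2}{\pi\sigma\kappa}\Big(\frac5\nu\Big)^\sigma\oint_{\partial K_\tau}\frac{|dz|}{\max\{y,\nu^{-3}\}}.
\]
On each quarter of the contour, both $\Re z$ and $y$ are monotone, and $y\ge\tau(1-|\Re z|)/2$. Bounding $|dz|$ by $|d\Re z|+|dy|$ shows that the integral is $\gO(\tau^{-1}\log\nu)$. Finally, $\nu^{-\sigma}=e\nu^{-\tau}$ and $1/\kappa=2\log^{3/2}\nu$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:small} and \ref{lem:tail}}\label{sect:layer}

In a broom or spindle, all nodes of a layer have the same number of neighbors in the preceding layer, and likewise in the following layer. Let $m_j$ be the number of edges between $W_j$ and $W_{j+1}$. Then
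\[
\mN\bm\chi_j=w_j\bm\chi_{j+1}+w_{j-1}\bm\chi_{j-1},\qquad w_j=\frac{m_j}{\sqrt{\vol(W_j)\vol(W_{j+1})}},\qquad w_{-1}=0.
\]
Define polynomials by $p_0=1$ and $xp_j=w_jp_{j+1}+w_{j-1}p_{j-1}$. Then $\deg p_j=j$ and $\bm\chi_j=p_j(\mN)\ve_s$. Consequently, $Y_j(f)$ depends only on $f$ and the numbers $w_i$. Moreover, $|Y_j(f)|\le\|f\|$, and
\begin{align}
f&=\sum_jY_j(f)p_j&&\text{for every polynomial }f, \label{equ:expand}\\
\frac{f(\mN)_{sv}}{\sqrt{d_sd_v}}&=\frac{Y_j(f)}{\sqrt{d_s\vol(W_j)}}&&\text{for every filter }f\text{ and }v\in W_j. \label{equ:entry}
\end{align}
If the tail is cut at a length tending to infinity, each fixed $Y_j(f)$ converges to its value in the infinite graph. This is clear for polynomials, and follows for all filters by uniform approximation.

\begin{proof}[Proof of Lemma \ref{lem:small}]
Fix $j\ge L$ and cut the tail far beyond $W_j$. It suffices to bound $|Y_j(f)|$ uniformly in $j$ and in the position of the cut.

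(a) In a broom, $|W_j|=n_h$. For small $c$, a successful run leaves some node of $W_j$ unseen and outputs zero there. Now apply \eqref{equ:entry} with $\vol(W_j)=2n_h$.

(b) We adapt the glued-trees argument of \cite{childs,fz}. Choose all matchings independently and uniformly. Label the nodes by a uniformly random permutation, and sort each adjacency list by label. Strengthen each query so that it \emph{expands} a node, revealing its whole list. At most $Z=\bar\Delta Q+1$ nodes are seen. Labels may be drawn on demand: the new nodes in each expansion receive uniformly random distinct unused labels.

We show that the tail is seen with probability at most $1/3$. Some successful run then outputs zero on $W_j$, and \eqref{equ:entry} gives $|Y_j(f)|\le\sqrt{2d_s}\,\eps$.

\emph{The coupling.} Form $\gH^+$ from the left half $\gH_h$ by giving each node of $W_h$ exactly $c_h$ new children. Each child is the root of a separate infinite tree, whose nodes all have degree $\Delta$ in $\gH^+$. Call the tree nodes \emph{far}. Run the algorithm on $\gH^+$ with the same labeling rule.

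Define a map $\varphi$ from the seen nodes to the spindle. It is the identity on $\gH_h$. When a node $x$ with far children is expanded, send these children by a fresh uniformly random bijection
\begin{itemize}[leftmargin=1.2em]
\item to the neighbors of $x$ in $W_{h+1}$, if $x\in W_h$;
\item to the neighbors of $\varphi(x)$ other than the image of the parent of $x$, if $x$ is far.
\end{itemize}
Say that $\varphi$ \emph{fails} if it is not injective or sends a far node into $W_1\cup W_{2h}$. For a fixed spindle and up to the first failure, $\varphi$ maps each expanded neighborhood bijectively onto the true one, and new labels have the same law in both graphs. So the run on the spindle can be coupled to coincide with the run on $\gH^+$ unless $\varphi$ fails. Without failure, the tail is not seen.

\emph{The failure probability.} Condition on the entire run on $\gH^+$. This fixes the forest of seen far nodes, and exposes only edges of $\gH_h$ between seen nodes. All matchings remain independent and uniform subject to these edges.

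The \emph{type} of a directed edge is the ordered pair of its layers. Give each far node the type of the image of the edge from its parent. The numbers of children of each type are determined by the type of their parent. We may therefore sample all types first, independently of the matchings.

Along a branch, types evolve as they do for a non-backtracking walk that starts on a uniformly random middle edge directed towards $W_{h+1}$, and is killed after it reaches $W_1\cup W_{2h}$. At any given step, this walk occupies each directed edge with probability at most $1/m_h$. Indeed, this holds initially, and each edge receives a $1/(\Delta-1)$ share from each of at most $\Delta-1$ predecessors. Hence a given far node has a given type between $W_i$ and $W_{i+1}$ with probability at most $m_i/m_h$. In particular, it is sent into $W_1\cup W_{2h}$ with probability at most $2m_1/m_h$.

Now place the far nodes one at a time, parents first. Call a spindle node \emph{used} if it is a seen node of $\gH_h$ or the image of a placed far node. Both ends of every exposed edge are used. Before the first failure, each placement therefore exposes a new matching edge, whose other end is uniform among the unmatched nodes of a class. For an edge between $W_i$ and $W_{i+1}$, this class has size $n\ge m_i/\Delta^2$. Suppose that $k\le Z$ of its nodes are used, and $k'\le k$ are already matched in this matching. The probability of hitting a used node is
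\[
(k-k')/(n-k')\le k/n\le\Delta^2Z/m_i.
\]
There are at most $4h$ types and at most $Z$ far nodes. Thus
\[
\Pr[\varphi\text{ fails}]\le Z\cdot\frac{2m_1+4h\Delta^2Z}{m_h}.
\]
Since $m_h\ge n_h$, this is at most $1/3$ when $c$ is small and $h$ is large.

(c) Fix a spindle $\gG$, and let $v$ be the single node of $W_j$. Let $\mathcal M$ be the set of middle edges. For $\mathcal X\subseteq\mathcal M$, define a graph $\gG_{\mathcal X}$ on $\gV\times\{0,1\}$. Each edge of $\gG$ lifts to two edges, which cross between the copies if the edge is in $\mathcal X$ and stay within the copies otherwise. List orders are inherited from $\gG$.

Run the algorithm on $\gG_\emptyset$ from $(s,0)$. It never sees $(v,1)$, and so outputs zero there. Let $\mathcal F$ be the set of middle edges traversed by its neighbor queries, so that $|\mathcal F|\le Q$. The run on $\gG_{\mathcal M\setminus\mathcal F}$ is identical. Hence the $((s,0),(v,1))$ entry of $f(\mN)$ in that graph is at most $\eps\sqrt{d_sd_v}$ in absolute value. In $\gG_{\mathcal M}$, the component of $(s,0)$ is a copy of $\gG$, and the same entry equals $Y_j(f)$.

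It remains to compare these two entries. Let $\gS$ consist of all nodes except the at most $4Q$ lifts of endpoints of edges in $\mathcal F$. The two graphs have the same matrix $\mN_\gS$. Fix $\beta<1$ such that $f$ is holomorphic near $K_\sigma/\beta$, and let $\mG=(\mI-\beta\mN)^{-1}$ in the base graph $\gG$.

Both $\ve_s$ and $\ve_v$ are layer vectors $\bm\chi_i$, so $\mG\ve_s$ and $\mG\ve_v$ are constant on each layer. Their $\ell_1$-norms are at most $\sqrt{\bar\Delta}/(1-\beta)$, because $\mP$ is stochastic. Thus, for $x\in W_h\cup W_{h+1}$,
\[
G_{sx},\ G_{xv}\le\frac{\sqrt{\bar\Delta}}{(1-\beta)n_h}.
\]
Entries of $(\mI-\beta\mN)^{-1}$ are nonnegative sums over walks, so the same bounds hold in every lift. Truncation to $\gS$ removes exactly the walks that visit its complement. Splitting each such walk at its first visit gives, in both lifts,
\[
\err_\gS(\pi_\beta,(v,1))\le\frac{4\bar\Delta Q}{(1-\beta)n_h^2}.
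\]
Apply \eqref{equ:transfer} in both lifts. The two entries differ by at most $C'(Q/n_h^2)^\sigma$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Put $J=[-\rho,\rho]$ and $\gamma=(\tau-\sigma)u/2$. Let $U_i$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$.

\emph{Step 1: growth of $p_L$ on $J$.} Every $w_j$ with $j\ge0$ lies in $[1/\bar\Delta,1]$. Apart from at most six indices, each $w_j$ with $0\le j<L$ equals $\sqrt{c_ia_{i+1}}/\Delta$ for some $i$. This value tends to $\rho/2$ uniformly as $\delta\to0$. The recurrence for $p_j$ has transfer matrices
\[
\begin{pmatrix}x/w_j&-w_{j-1}/w_j\\1&0\end{pmatrix}.
\]
If all weights equal $\rho/2$, the entries of a product of $n$ such matrices are of the form $\pm U_i(x/\rho)$ with $i\le n$. Its norm on $J$ is then at most $2(n+1)$. Fix $n$ with $2(n+1)<e^{\gamma n}$. For small $\delta$, every product of $n$ consecutive matrices that involves no exceptional weight has norm at most $e^{\gamma n}$ on $J$. Such blocks cover all but a bounded number of the factors, and each remaining factor has bounded norm. Therefore
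\begin{equation}
\|p_{L-1}\|_J+\|p_L\|_J\le Ce^{\gamma L}. \label{equ:growth}
\end{equation}

\emph{Step 2: coefficients of $f$.} Let $\omega(x)=(\rho^2-x^2)^2$, and let $\Phi_k$ be the orthonormal polynomials for this weight on $J$. They are rescaled Jacobi polynomials and satisfy $\|\Phi_k\|_J=\gO((k+1)^{5/2})$ \cite[Theorem 7.32.1]{szego}. Put $\hat f_k=\int_Jf\Phi_k\omega\,dx$. For large $k$, choose $h\ge h_0$ such that $L\in\{k-1,k\}$.

Since $w_j=1/2$ for $j\ge L$,
\[
p_{L+i}=p_LU_i-2w_{L-1}p_{L-1}U_{i-1}\qquad(i\ge0).
\]
Let $g$ be $p_L\Phi_k\omega$ or $p_{L-1}\Phi_k\omega$. It has degree at most $2k+4$ and double zeros at $\pm\rho$. Substitute $x=\cos\theta$ and integrate by parts twice. The boundary terms vanish, and Markov's inequality for derivatives of polynomials gives
\[
\Big|\int_JU_ig\,dx\Big|=\Big|\int_{\arccos\rho}^{\pi-\arccos\rho}\sin((i+1)\theta)\,g(\cos\theta)\,d\theta\Big|
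\le\frac{\pi(\|g'\|_J+\|g''\|_J)}{(i+1)^2}\le\frac{Ck^4\|g\|_J}{(i+1)^2}.
\]
Together with \eqref{equ:growth}, this shows that
\begin{equation}
\sum_{j\ge L}\Big|\int_Jp_j\Phi_k\omega\,dx\Big|\le Ck^7e^{\gamma k}. \label{equ:summable}
\end{equation}
The polynomials $p_j$ with $j<L$ are orthogonal to $\Phi_k$ with respect to $\omega$. For polynomial $f$, \eqref{equ:expand} therefore gives
\[
\hat f_k=\sum_{j\ge L}Y_j(f)\int_Jp_j\Phi_k\omega\,dx.
\]
By \eqref{equ:summable} and $|Y_j(f)|\le\|f\|$, both sides are continuous in the uniform norm. The identity thus holds for every filter, and
\[
|\hat f_k|\le C\Lambda k^7e^{(\gamma-\tau u)k}.
\]
The finitely many remaining coefficients are $\gO(\Lambda)$.

\emph{Step 3: extension.} By Bernstein's inequality, a polynomial $p$ of degree $k$ satisfies $\|p\|_{E_{u,\sigma}}\le e^{\sigma uk}\|p\|_J$. Since $\gamma-\tau u+\sigma u=-\gamma<0$, the series $\sum_k\hat f_k\Phi_k$ converges uniformly on $E_{u,\sigma}$ and is bounded by $C\Lambda$. By completeness of the $\Phi_k$ and continuity, its sum equals $f$ on $J$.
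\end{proof}

\subsection{Proof of Theorem \ref{thm:exponent}}\label{sect:exp-proof}

\begin{proof}
\emph{Upper bound.} Let $0<\sigma<\sigma_f$, and fix $\beta\in[1/3,1)$ such that $f$ is holomorphic near $K_\sigma/\beta$. By Lemma~\ref{lem:appr} and \eqref{equ:transfer}, \textsc{LocFilter} has error $\gO(\nu^{-\sigma})$. This is at most $\eps/2$ for some $\nu=\gO(\eps^{-1/\sigma})$, and APPR takes time $\gO(\nu)$. As $f$ is holomorphic near $[-1,1]$, its Chebyshev series truncated at degree $\gO(\log(1/\eps))$ has uniform error at most $\eps/2$. Each term needs one product with $\mN_\gS$, at cost $\gO(\nu)$.

\emph{Gluing extensions.} We use the following observation. Suppose that $f$ is real-analytic on $(-1,1)$. Consider holomorphic functions on open convex sets that are symmetric about the real axis, each agreeing with $f$ on some subinterval of $(-1,1)$. Each then agrees with $f$ wherever its domain meets $(-1,1)$. If two domains overlap inside the unit disc, their intersection is convex and contains a subinterval of $(-1,1)$. So the two functions agree on it.

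Let $0<\tau\le1$, and suppose that the extension in Lemma~\ref{lem:tail} exists for all $u\in U$ and all $\sigma<\tau$. Then $f$ is real-analytic on $(-1,1)$, and all these extensions agree. As $U$ is dense, their domains cover $K_\sigma\setminus\{\pm1\}$ for each $\sigma<\tau$. They also agree with the assumed extensions to small disjoint discs about $\pm1$. Hence $\sigma_f\ge\tau$.

\emph{The bound $q_{\rm r}(f)\ge1$.} Take $k$ long paths joined at $s$. The formulas of Appendix~\ref{sect:layer} apply with $w_0=1/\sqrt2$ and $w_j=1/2$ for $j\ge1$. Thus $p_j=\sqrt2T_j$ for $j\ge1$, and $Y_j(f)$ is a fixed nonzero multiple of the $j$-th Chebyshev coefficient of $f$. As $f$ is nonconstant, $Y_j(f)\ne0$ for some $j\ge1$. By \eqref{equ:entry}, all $k$ nodes of $W_j$ have normalized value $Y_j(f)/(\sqrt2k)$ in the limit of infinite paths. For $\eps=|Y_j(f)|/(2k)$ and long enough paths, a successful run must see them all.

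\emph{Randomized lower bounds.} Let $q>q_{\rm r}(f)\ge1$ be finite. There is $\Lambda\ge\|f\|$ such that $Q^{\rm r}_f(\eps)\le(\Lambda/\eps)^q$ for all $\eps>0$. Fix $u\in U$ and any $\delta>0$.

For spindles, $n_h=\Theta(e^{uL})$. Lemma~\ref{lem:small}(b) with $\eps=\Lambda(c^2n_h/h)^{-1/(2q)}$ gives
\begin{equation}
Y_h^*(f)\le C\Lambda\,(he^{-uL})^{1/(2q)}. \label{equ:spindle}
\end{equation}
Lemma~\ref{lem:tail} and gluing give $\sigma_f\ge1/(2q)$.

For brooms, $n_h=\Theta(e^{2uL})$. Lemma~\ref{lem:small}(a) with $\eps=\Lambda(cn_h)^{-1/q}$ gives $Y_h^*(f)\le C\Lambda e^{-(2/q-1)uL}$. In the same way, $\sigma_f\ge2/q-1$. Both claimed bounds on $q_{\rm r}(f)$ follow.

\emph{Deterministic lower bound.} If $\sigma_f\in\{0,1\}$, the randomized bounds suffice. Otherwise, suppose that $Q_f(\eps)\le(\Lambda/\eps)^q$ for all $\eps>0$, with $1/q>\sigma_f$. Choose $\kappa<1$ with $\kappa/q>\sigma_f$. Then choose $\sigma<\sigma_f$ with $(2-\kappa)\sigma>\sigma_f$. The number
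\[
\tau=\min\{\kappa/q,\ (2-\kappa)\sigma,\ 1\}
\]
exceeds $\sigma_f$ and does not depend on $u$ or $\delta$. Apply Lemma~\ref{lem:small}(c) with $Q=n_h^\kappa$ and $\eps=\Lambda n_h^{-\kappa/q}$. For every $u\in U$ and $\delta>0$, it gives $Y_h^*(f)=\gO(n_h^{-\tau})=\gO(e^{-\tau uL})$. Lemma~\ref{lem:tail} and gluing now give $\sigma_f\ge\tau$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dichotomy}}

\begin{proof}
(a) The hypothesis also holds for $\eps\ge1$, since then no queries are needed. Fix $u=\frac12\log2$, so that $\rho=2\sqrt2/3>1/2$. Fix the spindles provided by Lemma~\ref{lem:tail} for the exponents $1/(4q)<1/(3q)$, and let $E=\intr E_{u,1/(4q)}$.

The derivation of \eqref{equ:spindle} uses nothing about the filter at $\pm1$. Together with Lemma~\ref{lem:tail}, it proves the following statement, where $C$ depends only on $q$.
\begin{quote}
$(\ast)$ Let $\|g\|\le1\le\Lambda'$. Suppose that, for all $\eps>0$, a randomized algorithm computes $g$ with $(\Lambda'/\eps)^q$ queries on graphs with degrees at most $\bar\Delta$. Then $g|_{[-\rho,\rho]}$ extends holomorphically to $E$, with $\|g\|_E\le C\Lambda'$.
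\end{quote}
We apply this to $g_M^\pm(x)=f((x\pm M)/(M+1))$ for integers $M\ge0$.

Given $\gG$ with degrees at most $\bar\Delta$, put $k=(M+1)\bar\Delta$. Define a graph $\gG'$ on $\gV\times\{0,1\}\times\mathbb Z_k$ by the edges
\[
(v,a,i)\sim(v',a,i)\quad\text{for }v\sim v'\text{ in }\gG,\qquad
(v,0,i)\sim(v,1,i+j)\quad\text{for }0\le j<Md_v.
\]
This graph is simple, and $(v,a,i)$ has degree $(M+1)d_v$. Let $\mP'$ be its walk matrix, and define linear maps by $\bm\Sigma_\pm\ve_{(v,a,i)}=(\pm1)^a\ve_v$. Then
\[
\bm\Sigma_\pm\mP'=\frac{\mP\pm M\mI}{M+1}\bm\Sigma_\pm,\qquad\text{so}\qquad
\bm\Sigma_\pm f(\mP')\ve_{(s,0,0)}=g^\pm_M(\mP)\ve_s.
\]
A query to $\gG'$ costs at most two queries to $\gG$. Applying $\bm\Sigma_\pm$ multiplies the normalized error by at most $2k(M+1)$. Hence $(\ast)$ applies with $\Lambda'=4\bar\Delta(M+1)^2\Lambda$.

The intervals $((-\rho,\rho)\pm M)/(M+1)$ cover $(-1,1)$, so $f$ is real-analytic there. By the gluing observation in Appendix~\ref{sect:exp-proof}, $f$ extends to the union of the ellipses $(E\pm M)/(M+1)$. On each of them it is bounded by $\gO((M+1)^2\Lambda)$.

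Choose $\sigma\le1/2$ so small that $E$ contains the rectangle $0\le\Re w\le1/2$, $|\Im w|\le\sigma/\sqrt{1-\sigma^2}$. Let $z\in\intr K_\sigma$ have real part $x\ge0$, and put $M+1=\lfloor1/(1-x)\rfloor$. By Lemma~\ref{lem:lens}, the point $w=1-(M+1)(1-z)$ lies in this rectangle. Also $z=(w+M)/(M+1)$, and $M+1\le1/(1-x)\le4/|1-z^2|$. This gives the required bound at $z$. The case $x<0$ is symmetric.

(b) Run breadth-first search with a budget of $\gO(1/\eps)$ queries. Either it reads the whole component of $s$, and we output the exact answer, or that component has volume at least $64/\eps$. In the second case, put
\[
\lambda=(\eps/64)^2,\qquad\theta=1-\sigma\lambda^3\eps/(64\Lambda),\qquad\tilde f(x)=f(\theta x).
\]
For real $|x|\le1-\lambda$, the disc of radius $\sigma\lambda/4$ about $x$ lies in $\intr K_\sigma$, and $|1-z^2|\ge\lambda/2$ on it. Cauchy's estimate gives $|f'(x)|\le16\Lambda/(\sigma\lambda^3)$. Thus $|f-\tilde f|\le\eps/4$ on $[-1+\lambda,1-\lambda]$.

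By Lemma~\ref{lem:edge}, replacing $f$ with $\tilde f$ changes each normalized entry by at most $\eps/2$. Moreover, $\|\tilde f\|_{K_\sigma}\le\Lambda(1-\theta)^{-2}$, which is polynomial in $\Lambda/\eps$. Theorem~\ref{thm:universal} computes $\tilde f(\mP)\ve_s$ to error $\eps/2$ with $\nu$ polynomial in $\Lambda/\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:momentum}}

\begin{proof}
Let $\vx^*$ minimize $F$. The proximal step in \eqref{equ:aesp} satisfies
\[
\vx^*-\vx^{(t)}=\psi(\mN)(\vx^*-\vy^{(t-1)}),\qquad\psi(x)=\frac{2(1-2\alpha)}{(1-\alpha)(3-x)}.
\]
Define $g_{-1}=g_0=1$ and $g_t=\psi\cdot((1+\mu)g_{t-1}-\mu g_{t-2})$. Then, with $\beta$ as in \eqref{equ:ppr},
\[
f_{\alpha,t}=(1-g_t)\pi_\beta,\qquad R_t=\|(g_t/\psi)(\mP)\ve_s\|_1.
\]
Let $\xi_1,\xi_2$ be the roots of $\xi^2-\psi(1+\mu)\xi+\psi\mu$. On $[-1,1]$ we have $\psi,\mu\in[0,1]$, so both roots have modulus at most $1$. The identity $g_t=\xi_1g_{t-1}+\xi_2^t(1-\xi_1)$ then gives $\|g_t\|\le2t+1$. Hence $\|f_{\alpha,t}\|\le2t+2$.

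Now take a complex argument $z$. At $\alpha=0$, the reciprocals of the roots are $1\pm\sqrt{(z-1)/2}$. Let $\sigma$ be given by Theorem~\ref{thm:dichotomy}(a), and let $u=\frac12\log2$. Choose a non-real ray from $1$ that enters both $\intr K_\sigma$ and $\intr E_{u,1}$. Along it, the square root has a constant argument and is not purely imaginary. So we can fix $z$ on the ray, close to $1$, at which $|\xi_1|>1>|\xi_2|$. By continuity, these inequalities hold with a uniform margin for all $\alpha\le\alpha_0$. Since
\[
g_t(z)=\frac{(1-\xi_2)\xi_1^{t+1}-(1-\xi_1)\xi_2^{t+1}}{\xi_1-\xi_2},
\]
there is $c>0$ such that $|g_t(z)|\ge e^{2ct}$ for all large $t$, uniformly in $\alpha\le\alpha_0$.

(a) Theorem~\ref{thm:dichotomy}(a), applied to $f_{\alpha,t}/(2t+2)$, gives $|f_{\alpha,t}(z)|=\gO(t\Lambda)$. On the other hand, $|\pi_\beta(z)|\ge\alpha/2$, so $|f_{\alpha,t}(z)|\ge\alpha(e^{2ct}-1)/2$. Hence $\Lambda\ge\alpha e^{ct}$ for large $t$.

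(b) On the infinite $3$-regular tree, define a function $\bm\phi$ of the distance from $s$ by $\phi_0=1$, $\phi_1=z$ and $\phi_{j-1}+2\phi_{j+1}=3z\phi_j$. Then $\bm\phi^\top\mP=z\bm\phi^\top$. As $z\in\intr E_{u,1}$, we can write $z=\cosh(a)/\cosh u$ with $|\Re a|<u$. The characteristic roots $e^{\pm a}/\sqrt2$ have modulus less than $1$, so $\bm\phi$ is bounded.

The only possible pole of $g_t/\psi$ is at $3$, so its Taylor coefficients are absolutely summable. Therefore
\[
\|\bm\phi\|_\infty\,\|(g_t/\psi)(\mP)\ve_s\|_1\ge|\bm\phi^\top(g_t/\psi)(\mP)\ve_s|=|g_t(z)/\psi(z)|\ge e^{2ct},
\]
where we used $|\psi(z)|\le1$. The same summability shows that the corresponding vectors on balls of growing radius about $s$ converge in $\ell_1$ to the vector on the infinite tree. For large $t$, a sufficiently large ball thus has $R_t\ge e^{ct}$.
\end{proof}

\section{Related Work}\label{sect:related}

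\textbf{Local PageRank and acceleration.} Fountoulakis and Yang \cite{fy} asked whether local PageRank computation can be accelerated. Evolving-set approaches were developed in \cite{zhou24,aesp}, and the constant $R$ of \cite{aesp} is the starting point of this work. Fountoulakis and Mart\'inez-Rubio \cite{fmr} showed that FISTA can do more work than ISTA by activating nodes of high degree. Their result concerns one algorithm, whereas Theorem~\ref{thm:momentum}(a) applies to every algorithm that reproduces the exact iterates. The best bounds for PPR are in \cite{wy,cwy,zhou26,lxyz}. Our results do not rely on them.

\textbf{Other filters.} Local algorithms are known for the heat kernel and related diffusions \cite{kg,bai}, and for weighted sums of walk distributions \cite{agp,cheby}. These filters are holomorphic in the unit disc and correspond to the case $\sigma=1$. Applying a model to a subgraph selected by PPR is an established practice in graph learning \cite{zeng}. Theorems~\ref{thm:universal} and \ref{thm:exponent} show that, for linear spectral filters, this choice has the optimal deterministic exponent. We are not aware of an earlier determination of the exponent when $\sigma_f<1$, or of an earlier characterization of the locally computable filters.

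\textbf{Query lower bounds.} The spindle and its embedding argument are modeled on the glued trees of Childs et al.\ \cite{childs}, whose analysis was sharpened by Fenner and Zhang \cite{fz}. Montanaro and Shao \cite{ms} use tridiagonal matrices to prove classical lower bounds that are exponential in the approximate degree of $f$. Their inputs are general sparse Hermitian matrices. Approximate degree does not govern walk matrices in this way, as PPR shows. Cifuentes et al.\ \cite{cif} contrast monomials with Chebyshev polynomials in terms of computational complexity, and Li, Liao and Yang \cite{lly} prove an exponential lower bound for spectral density estimation under local access. The ingredients added here are layered graphs with a dense set of growth rates, the tails that turn hidden entries into a holomorphic extension, and the use of Theorem~\ref{thm:transfer} inside the deterministic adversary.

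\textbf{Decay estimates and functional calculus.} Entries of analytic matrix functions decay exponentially in graph distance \cite{dms,bg}. This gives no volume bound when degrees are unbounded. The conjugation in Lemma~\ref{lem:resolvent} follows the method of Combes--Thomas and Agmon \cite{ct,agmon}, and weights built from the ratio of two positive supersolutions appear in the theory of Hardy inequalities \cite{dfp}. With $p=2/(1+\sigma)$ and $e^{2u}$ an integer, $E_{u,\sigma}$ is the $\ell_p$-spectrum of the walk on the $(e^{2u}+1)$-regular tree \cite{ftp}. The corner angle $\arcsin\sigma$ is the sharp angle for symmetric Markov semigroups on $L_p$ \cite{lp,cd}. That exponential volume growth forces $L_p$-multipliers to be holomorphic goes back to Clerc and Stein \cite{cs}, and the broom bound is a version of this phenomenon for output size. The exponent $1/\sigma$ is strictly larger than $p$ when $\sigma<1$, so output size alone does not explain it.

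\end{document}
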